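# How Many Votes Does a Byzantine Voter Cancel?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accuracy a committee loses when some of its members are Byzantine. In the model of Datar, Rajkumar and Augustine, $K$ voters compare $n$ objects in pairs. All but $F<K/2$ of them follow the Bradley-Terry-Luce (BTL) model. The others know the true weights and the good votes, and may collude. For fixed $K$ and large $n$, we ask how many good voters, voting alone, would give the same squared error as the best algorithm run on the whole committee. We give a polynomial-time algorithm that makes the committee worth

$$N=K\,\frac{\sqrt K-\sqrt F}{\sqrt K+\sqrt F}\quad\text{if }F\le K/4,\qquad N=\frac{K(K-2F)}{2(K-F)}\quad\text{if }F\ge K/4$$

good voters. We show that this is exactly optimal when $F\le K/4$, and optimal to within half a voter for every $F<K/2$. In particular, a single Byzantine voter cancels about $2\sqrt K$ good ones. The same constants govern robust estimation of a high-dimensional Gaussian mean.

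## 1 Introduction

Rankings are often built from pairwise comparisons made by a panel of voters. In the BTL model, object $i$ has a weight $w_i$ and beats object $j$ with probability $p_{ij}=w_i/(w_i+w_j)$. The task is to estimate the normalized weights $\pi$. If one voter's comparisons give squared error $\sigma^2$, then those of $K$ voters give $\sigma^2/K$.

Datar, Rajkumar and Augustine [9] allow $F$ of the voters to be Byzantine. Their adversary knows the weights, and it also reads the good votes before casting its own. It therefore knows the direction in which the good voters have erred by chance. They show that consistent estimation is possible when $F/K$ stays below $1/2$ and impossible from $1/2$ on.

We ask what such a committee is worth below that threshold. We say that an algorithm has *effective size* $N$ if its squared error is at most $(1+o(1))\sigma^2/N$ against every adversary. One might guess that the best value is $K-F$, as if the Byzantine voters abstained, or $K-2F$, as if each cancelled one good voter. It turns out that even $K-2F$ is too optimistic.

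### 1.1 Overview of our Results

For $1\le F<K/2$, define $N=N(K,F)$ by

$$\frac1N=\begin{cases}\dfrac1K\cdot\dfrac{\sqrt K+\sqrt F}{\sqrt K-\sqrt F}&\text{if }F\le K/4,\\[2ex]\dfrac1K+\dfrac1{K-2F}&\text{if }F\ge K/4.\end{cases}\tag{1}$$

**Theorem 1 (Informal).** *There is a polynomial-time algorithm with effective size $N$.*

The algorithm fits each voter separately and records which pairs of voters cannot both be good. It then weights the voters using a fractional matching of these pairs.

**Theorem 2 (Informal).** *If $F\le K/4$, no algorithm has effective size greater than $N$. If $K/4<F<K/2$, no algorithm has effective size greater than $N+\min\{1/2,\,N/\sqrt F\}$.*

For large committees with $F/K\to\varepsilon$, the best efficiency (effective size divided by $K$) therefore tends to

$$\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\quad\text{for }\varepsilon\le\tfrac14,\qquad\frac{1-2\varepsilon}{2(1-\varepsilon)}\quad\text{for }\tfrac14\le\varepsilon<\tfrac12 .$$

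The two formulas come from two attacks. Up to $1/4$, the adversary does best by staying invisible: the $K$ ballots are distributed exactly as if everyone were good. Beyond $1/4$, it gains by using some of its voters to stage an open dispute between two camps.

### 1.2 Related Works

Negahban, Oh and Shah [17] obtained the optimal order of the error without an adversary. Gao, Shen and Zhang [11] found the optimal leading constant for the log-weights. They showed that maximum likelihood attains it and Rank-Centrality does not, which is why we build on the former. Lemma 9(a) below is a mean-square version of their expansion, proved directly so that it covers sparser graphs.

Besides [9], adversarial ranking has been studied with voters who invert the model [19], with corrupted comparisons [1], and with an adversary who alters the comparison graph [15, 22]. These adversaries differ from ours.

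Our problem is closely tied to robust mean estimation. For Gaussian data, the minimax error is known up to constant factors [7, 16], and Peng and Neykov [18] recently determined it in this sense up to the breakdown point. The closest result on leading constants is due to Dalalyan and Minasyan [8]. For small $\varepsilon$, the leading term of their bound is $1+O(\sqrt\varepsilon)$ times the error of the clean mean. We show that the $\sqrt\varepsilon$ loss is necessary and find the whole curve. Canonne et al. [6] showed that seeing the clean data strengthens an adversary in mean testing.

In distributed learning, the robustness coefficient [2, 3] compares the distance from the good voters' mean with their total variance. It is always at least $F/(K-2F)$. The error bound it yields therefore does not decrease with $K$ at a fixed Byzantine fraction, whereas ours does.

We borrow three ideas. High-dimensional samples form a nearly regular simplex [14]. Pairwise distances can expose Byzantine inputs [5], and matchings in a graph of inconsistent pairs are a classical tool in secure computation [4]. Least-squares allocations decompose into ordered levels [10].

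## 2 Problem Setting

We fix $K$, $F$ and a bound $b>1$ on the skew $\max_{i,j}w_i/w_j$, all known to the algorithm, and let $n\to\infty$. We write $\theta=\log w$, $\pi(\theta)=w/\sum_iw_i$ and $\operatorname{rg}(\theta)=\max_i\theta_i-\min_i\theta_i$.

The comparison graph $G$ has maximum degree at most $C_0d$, and the second smallest eigenvalue of its Laplacian is at least $d/C_0$. Here $C_0$ is fixed and $d=d_n\to\infty$. It follows that all degrees are $\Theta(d)$. By the scalar and matrix Chernoff bounds [21], $G(n,p)$ has these properties with high probability when $d=np\ge C\log n$ for a large constant $C$. We condition on $G$. From now on, $C$ and all implied constants depend only on $K$, $b$ and $C_0$.

Each voter $v$ returns a *ballot* $Y_v$ with one vote per edge. Good votes are independent BTL outcomes. At most $F$ ballots are chosen by an adversary who knows $G$, $\theta$, the algorithm and the good ballots.

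As in [9], repeating a question produces the same answer, so these ballots are all that can be collected. Asking fewer questions cannot help, because the adversary can simulate the unasked good votes.

Our unit of error is

$$\sigma(\theta)^2=\sum_i\frac{\pi_i^2}{I_i},\qquad I_i=\sum_{j\sim i}p_{ij}p_{ji}.$$

We have $\sigma^2=\Theta(1/(nd))$. In the relative $L_2$-error used in [9], this unit is $\sigma/\|\pi\|=\Theta(d^{-1/2})$.

## 3 Results for the Erdős-Rényi Graph

Throughout, $h=K-F$ and $g=K-2F$.

### 3.1 What the Ballots Reveal

Let $\hat\theta_v$ maximize the likelihood of ballot $v$ over

$$\Theta=\Big\{\theta:\ \sum_i\theta_i=0,\ \operatorname{rg}(\theta)\le\log b+1\Big\}.$$

Put $\hat\pi_v=\pi(\hat\theta_v)$, and let $z_v=(\hat\pi_v-\pi)/\sigma$ be the voter's normalized error. The errors of good voters are nearly orthonormal.

**Lemma 3.** *Let $\eta=d^{-1/8}$. With probability $1-O(d^{-1/4})$, all good voters $u,v$ satisfy*

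$$|\langle z_u,z_v\rangle-\mathbb 1\{u=v\}|\le\eta/20,\qquad|\sigma(\hat\theta_v)^2/\sigma^2-1|\le\eta/20 .$$

The proof is in Appendix A.1. The estimates of two good voters are thus at distance about $\sqrt2\,\sigma$. A pair that is noticeably closer or farther apart contains a Byzantine voter.

These checks do not locate $\pi$ itself. The Byzantine errors can all lean towards the good voters' mean error while every pairwise distance stays correct. This is the source of the $\sqrt F$ in (1).

### 3.2 Matching-Weighted Ranking

A *fractional matching* of a graph assigns numbers $m_e\ge0$ to the edges so that every *slack* $x_v=1-\sum_{e\ni v}m_e$ is nonnegative.

**Algorithm 1: Matching-Weighted Ranking (MWR)**

1. Compute $\hat\theta_v$ and $\hat\pi_v$ for each voter. Let $\hat\sigma^2$ be a median of the numbers $\sigma(\hat\theta_v)^2$.
2. Form the *conflict graph* $\Gamma$ on the voters, joining $u\ne v$ when $\big|\|\hat\pi_u-\hat\pi_v\|^2/\hat\sigma^2-2\big|>d^{-1/8}$.
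3. Find a fractional matching of $\Gamma$ that minimizes $\sum_vx_v^2$. Put $X=\sum_vx_v$. If $X=0$, return $\hat\pi_1$.
4. Give voter $v$ the weight $\displaystyle\mu_v=\frac{X\,x_v}{X+N(1-x_v)}$.
5. Return $\hat\pi=\sum_v\mu_v\hat\pi_v\big/\sum_v\mu_v$.

The algorithm solves $K$ concave likelihood problems and one convex quadratic program with $O(K^2)$ variables.

#### 3.2.1 Analysis

The main step is deterministic.

**Lemma 4.** *Let $\Gamma$ be a graph on $[K]$ with an independent set $H$ of size $h$, and let $\eta\ge0$. Suppose vectors $z_1,\dots,z_K$ satisfy $|\|z_v\|^2-1|\le\eta$ for $v\in H$, and $|\|z_u-z_v\|^2-2|\le\eta$ for all non-adjacent $u\neq v$. Then Steps 3 and 4 give $X>0$ and*

$$\left\|\frac{\sum_v\mu_vz_v}{\sum_v\mu_v}\right\|^2\le\frac{1+2K\eta}{N}.$$

*Proof Sketch.* We write the weighted sum as an integral over the level sets of $\mu$. Within a level set, Bessel's inequality limits how far the Byzantine errors can lean towards the good ones. This limit weakens when good voters are in conflict with the level set. By optimality of the matching, each such good voter takes a full unit of slack from the Byzantine voters in that set. The weights in Step 4 make these two effects cancel. The full proof is in Appendix A.2. ∎

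**Theorem 5.** *For every $\theta$ with $\operatorname{rg}(\theta)\le\log b$ and every adversary, with probability $1-O(d^{-1/4})$ the output of MWR satisfies*

$$\|\hat\pi-\pi\|^2\le\big(1+4Kd^{-1/8}\big)\,\frac{\sigma(\theta)^2}{N}.$$

*Proof.* Let $H$ consist of $h$ good voters, and work on the event of Lemma 3. The good voters are a majority, so $|\hat\sigma^2/\sigma^2-1|\le\eta/20$. Hence $H$ is independent in $\Gamma$, and every non-adjacent pair has $|\|z_u-z_v\|^2-2|\le2\eta$. Apply Lemma 4 with $2\eta$. ∎

**Remark.** The theorem also holds if the adversary first reads $K$ good ballots and then chooses which $F$ to replace. One applies Lemma 3 to the original ballots.

### 3.3 An Impossibility Result and Optimality of MWR

For $0\le t\le F$, put

$$N_t=(g+2t)\,\frac{\sqrt{h+t}-\sqrt t}{\sqrt{h+t}+\sqrt t},\qquad N^+=\min_{t\in\{0,1,\dots,F\}}N_t .$$

The lower bound holds in a shrinking neighborhood of any weight vector.

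**Theorem 6.** *Fix $b_0<b$ and $\delta>0$. For all large $n$, every $\theta^0$ with $\operatorname{rg}(\theta^0)\le\log b_0$ and every (possibly randomized) algorithm, there are a parameter $\theta$ with $\|\theta-\theta^0\|_\infty=O(d^{-1/4})$, a set of $F$ Byzantine voters and a strategy for them such that*

$$\|\hat\pi-\pi(\theta)\|^2\ge(1-\delta)\,\frac{\sigma(\theta)^2}{N^+}$$

*with probability at least $2^{-K}$.*

*Proof Sketch.* We construct one set of $K$ ballots with several explanations. It has a core of $g+2t$ voters and two camps of $F-t$ voters, which mirror each other about the core. Each explanation declares one camp and $t$ core voters Byzantine. It places the true weights beyond the mean of its good voters, on the side away from those $t$ voters.

These weight vectors lie, asymptotically, at distance $\sigma/\sqrt{N_t}$ from their own average. No output can be closer than that to all of them. The technical point is to make each explanation follow the BTL law exactly, although the votes are discrete. Appendix A.3 does this by coupling. ∎

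**Lemma 7.** *If $F\le K/4$, or if $4F$ divides $K^2$, then $N^+=N$. In all cases $N\le N^+\le N+\min\{1/2,\,N/\sqrt F\}$.*

Theorem 2 follows from Theorem 6 and Lemma 7. The same arguments apply to Gaussian data.

**Corollary 8.** *Suppose the good voters report independent samples from $\mathcal N(\varphi,I_n)$, and the adversary knows $\varphi$ and these samples. Fix $\delta>0$ and let $n\to\infty$. Some estimator has squared error at most $(1+\delta)n/N$ with probability $1-o(1)$, uniformly over $\varphi$ and the adversary. No estimator has this guarantee with $(1-\delta)n/N^+$.*

Lemma 7 and Corollary 8 are proved in Appendix A.4.

### 3.4 Comparison with Datar, Rajkumar and Augustine

For $p=\Theta(\log n/n)$, the fast algorithm of [9] needs $k=\Omega(\log n/(1-2F/K)^2)$ votes per edge. Its relative error bound is $O(\max\{\log n/k,\sqrt{\log\log n/\log n}\})$, which stops improving as $k$ grows. MWR uses a constant number $K$ of votes per edge and has relative error $O(1/\sqrt{N\log n})$, with the leading constant determined above.

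Their algorithm has two advantages. It can spread the questions over a large pool, so that each voter answers few of them. Its failure probability is also polynomially small in $n$.

## 4 Numerical Values

The table evaluates our formulas for $K=100$. These are limits as $n\to\infty$ and not simulation results.

| Byzantine voters $F$ | 1 | 4 | 10 | 25 | 40 | 49 |
|---|---|---|---|---|---|---|
| Good voters $K-F$ | 99 | 96 | 90 | 75 | 60 | 51 |
| Margin $K-2F$ | 98 | 92 | 80 | 50 | 20 | 2 |
| Achieved by MWR, $N$ | 81.82 | 66.67 | 51.95 | 33.33 | 16.67 | 1.96 |
| Limit for any algorithm, $N^+$ | 81.82 | 66.67 | 51.95 | 33.33 | 16.69 | 2.00 |

## 5 Conclusion and Further Work

We found the effective size of a committee with Byzantine members, exactly for $F\le K/4$ and to within half a voter otherwise. The remaining gap arises because the best value of $t$ need not be an integer.

Our theorems keep $K$ fixed. It would be interesting to know how fast $K$ may grow with $n$ before (1) changes. Another direction is to find the leading constant when a fixed budget of votes can be spread over a much larger pool of voters.

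## A Appendix

### A.1 A Primer on a Single Good Ballot

Let $\operatorname{rg}(\theta)\le\log b$, and let $\bar\theta$ be $\theta$ shifted to have mean zero. For a good voter $v$, let $S_v$ be the gradient of the log-likelihood $\ell_v$ at $\theta$. Its $i$th coordinate is the number of wins of object $i$ minus the expected number. Put

$$D=\operatorname{diag}(I_i),\qquad\xi_v=D^{-1}S_v,\qquad\zeta_v=\operatorname{diag}(\pi)\,\xi_v/\sigma .$$

**Lemma 9.** *For good voters and large $n$, the following hold.*

*(a) $\mathbb E\|\hat\theta_v-\bar\theta-\xi_v\|^2\le Cnd^{-3/2}$.*

*(b) Let $\xi=\sum_vc_v\xi_v$ with deterministic coefficients $c_v=O(1)$. For any random $\theta'$ with $\operatorname{rg}(\theta')\le\log b+1$,*

$$\mathbb E\|\pi(\theta')-\pi-\operatorname{diag}(\pi)\xi\|^2\le Cn^{-2}\big(\mathbb E\|\theta'-\theta-\xi\|^2+nd^{-3/2}\big).$$

*(c) $\mathbb E\big(\langle\zeta_u,\zeta_v\rangle-\mathbb 1\{u=v\}\big)^2\le C/n$.*

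*Proof.* The covariance of $S_v$ is the weighted Laplacian $L=D-R$, where $R_{ij}=p_{ij}p_{ji}$ on edges and $R_{ij}=0$ elsewhere. We have $I_i=\Theta(d)$, $\|L\|\le Cd$, $\|R\|_F^2\le Cnd$ and $d\le Cn$. For $\xi$ as in (b), it follows that $\|\operatorname{Cov}\xi\|\le C/d$. Each coordinate of $S_v$ is a sum of $O(d)$ independent bounded centered terms, so $\mathbb E\xi_i^4\le C/d^2$.

Let $\rho=d^{-1/4}$, and let $\xi^\circ$ be $\xi$ with its coordinates clipped to $[-\rho,\rho]$. Then

$$\mathbb E\|\xi-\xi^\circ\|^2\le\rho^{-2}\sum_i\mathbb E\xi_i^4\le Cnd^{-3/2},\qquad\rho^2\,\mathbb E\|\xi\|^2\le Cnd^{-3/2}.\tag{2}$$

(a) Take $\xi=\xi_v$, and let $\theta^\circ\in\Theta$ be $\bar\theta+\xi^\circ$ shifted to have mean zero. Taylor expansion gives

$$\nabla\ell_v(\theta^\circ)=S_v-L\xi^\circ+r=R\xi+L(\xi-\xi^\circ)+r,$$

where $|r_i|\le C\rho\sum_{j\sim i}(|\xi_i|+|\xi_j|)$, and hence $\|r\|\le C\rho d\|\xi\|$. Also $\mathbb E\|R\xi\|^2\le(C/d)\|R\|_F^2\le Cn$. With (2) we obtain $\mathbb E\|\nabla\ell_v(\theta^\circ)\|^2\le Cn\sqrt d$.

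By the eigenvalue assumption, $\ell_v$ is $(d/C)$-strongly concave on $\Theta$. Optimality of $\hat\theta_v$ then gives $\|\hat\theta_v-\theta^\circ\|\le(C/d)\|\nabla\ell_v(\theta^\circ)\|$. The shift used to define $\theta^\circ$ has expected squared norm $\mathbb E\langle\mathbf 1,\xi^\circ\rangle^2/n\le C/d+Cnd^{-3/2}$. These bounds and (2) prove (a).

(b) On the convex set $\{\operatorname{rg}\le\log b+1\}$, the Jacobian $\operatorname{diag}(\pi)-\pi\pi^\top$ has norm at most $C/n$. It changes by at most $C\rho/n$ when its argument moves by $\rho$ in the sup norm. Passing from $\theta$ to $\theta'$ through $\theta+\xi^\circ$, we get

$$\|\pi(\theta')-\pi-\operatorname{diag}(\pi)\xi\|\le\frac Cn\big(\|\theta'-\theta-\xi\|+\|\xi-\xi^\circ\|+\rho\|\xi\|\big)+\|\pi\|\,|\langle\pi,\xi\rangle| .$$

The last term has second moment at most $C/(n^2d)$. Now use (2).

(c) We have $\zeta_v=Q\epsilon_v$, where $\epsilon_v$ lists the centered votes. The matrix $Q$ is $\sigma^{-1}\operatorname{diag}(\pi)D^{-1}$ times the signed incidence matrix of $G$. It has rank at most $n$ and $\|Q\|^2\le C/n$, so $\|Q^\top Q\|_F^2\le C/n$. The form $\epsilon_u^\top Q^\top Q\epsilon_v$ has mean $\mathbb 1\{u=v\}$. Its variance is at most $C\|Q^\top Q\|_F^2$, because the votes are independent and bounded. ∎

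*Proof of Lemma 3.* We may assume $\theta=\bar\theta$. Parts (a) and (b) give $\mathbb E\|z_v-\zeta_v\|^2\le Cd^{-1/2}$.

On $\{\operatorname{rg}\le\log b+1\}$ we have $\|\pi(\theta')-\pi(\theta)\|_1\le(C/n)\|\theta'-\theta\|_1$ and $\sum_i|I_i(\theta')-I_i(\theta)|\le Cd\|\theta'-\theta\|_1$. Therefore

$$|\sigma(\theta')^2/\sigma(\theta)^2-1|\le C\|\theta'-\theta\|_1/n .\tag{3}$$

For $\theta'=\hat\theta_v$, the right side has second moment $O(1/d)$ by (a). Markov's inequality applied to these two second moments and to (c), followed by a union bound, completes the proof. ∎

### A.2 MWR Algorithm Analysis

Write $\kappa=1/N$. We begin with a scalar inequality.

**Lemma 10.** *If $0\le t,c\le F$ and $(h-c)\beta^2\le t(1+2\beta)$, then*

$$1+2\beta\le\kappa(g+2t)+\frac{2c}{K-2c}.$$

*Proof.* Let $\gamma=2\sqrt F(\sqrt K-\sqrt F)$ if $F\le K/4$, and $\gamma=g$ otherwise. In both cases $0<\gamma\le g$. With $\kappa_0=1/\gamma+1/(2h-\gamma)$, substitution in (1) gives $\kappa=\kappa_0(\gamma+2F)/K$.

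Put $h'=h-c$ and $y=1+2\beta$. The hypothesis reads $h'(y-1)^2\le4ty$, which forces $y>0$. Hence

$$2h'y(\gamma+2t)\ \ge\ 2h'\gamma y+h'^2(y-1)^2\ =\ \gamma(2h'-\gamma)y^2+\big(h'(y-1)-\gamma y\big)^2 .$$

Dropping the square and dividing by $\gamma(2h'-\gamma)y>0$, we get

$$y\le\Big(\frac1\gamma+\frac1{2h'-\gamma}\Big)(\gamma+2t)=\kappa_0(\gamma+2t)+\frac{2c\,(\gamma+2t)}{(2h-\gamma)(2h-\gamma-2c)}.$$

The ratio $(\gamma+2t)/(g+2t)$ is nondecreasing in $t$ and equals $\kappa/\kappa_0$ at $t=F$. So the first term is at most $\kappa(g+2t)$. Since $\gamma+2t\le K\le2h-\gamma$, the second is at most $2c/(K-2c)$. ∎

*Proof of Lemma 4.* We first treat $\eta=0$.

**The matching.** Optimality has two consequences.

1. If $uv$ is an edge, then $x_ux_v=0$. Otherwise, increasing $m_{uv}$ slightly lowers the objective.
2. If $m_{vu}>0$ and $vu'$ is an edge, then $x_u\ge x_{u'}$. Otherwise, moving a little mass from $vu$ to $vu'$ lowers the objective.

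Since $H$ is independent, $\sum_{v\in H}(1-x_v)\le\sum_{v\notin H}(1-x_v)$. The two sides add up to $K-X$. Rearranging in two ways gives

$$g+2\sum_{v\notin H}x_v\le X,\qquad2\sum_{v\in H}(1-x_v)\le K-X.\tag{4}$$

In particular $X>0$. The weight $\mu_v$ is a strictly increasing function of $x_v$, and

$$0\le\mu_v\le x_v\le1,\qquad\kappa(x_v-\mu_v)=\mu_v(1-x_v)/X.\tag{5}$$

**The error.** Put $\beta_v=(\|z_v\|^2-1)/2$, so that $\beta_v=0$ on $H$. If $u$ and $v$ are equal or non-adjacent, then

$$\langle z_u,z_v\rangle=\mathbb 1\{u=v\}+\beta_u+\beta_v.\tag{6}$$

By the first property of the matching, the support of $\mu$ is independent. With $M=\sum_v\mu_v$, we get

$$\Big\|\sum_v\mu_vz_v\Big\|^2=\sum_v\mu_v^2+2M\sum_v\mu_v\beta_v.\tag{7}$$

**One level set.** Fix $\tau\in(0,1)$ and let $P=\{v:\mu_v>\tau\}$. Let $t=|P\setminus H|$ and $\beta=\sum_{v\in P}\beta_v$. Let $c$ be the number of voters in $H$ that have a neighbor in $P$.

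By the first property, each of these $c$ voters has slack zero. By the second, all of its matching mass goes to $P$, and hence to $P\setminus H$. Together with (4), this gives

$$c\le\sum_{u\in P\setminus H}(1-x_u)\le F,\qquad K-2c\ge X.$$

By (6), the vector $\sum_{u\in P\setminus H}z_u$ has squared norm $t(1+2\beta)$. It has inner product $\beta$ with $z_v$ for each of the other $h-c$ voters $v\in H$, and these $z_v$ are orthonormal. Bessel's inequality gives $(h-c)\beta^2\le t(1+2\beta)$. By Lemma 10,

$$2\sum_{v\in P}\beta_v\le\kappa g-1+2\sum_{u\in P\setminus H}\Big(\kappa+\frac{1-x_u}{X}\Big).$$

**All level sets.** Integrate over $\tau\in(0,1)$, and then use (5) and (4):

$$2\sum_v\mu_v\beta_v\le\kappa g-1+2\sum_{u\notin H}\mu_u\Big(\kappa+\frac{1-x_u}X\Big)=\kappa g-1+2\kappa\sum_{u\notin H}x_u\le\kappa X-1 .$$

Since $\mu_v\le x_v$ and $M\le X$, (5) also gives

$$\frac1M\sum_v\mu_v^2=1-\frac1M\sum_v\mu_v(1-\mu_v)\le1-\frac1X\sum_v\mu_v(1-x_v)=1-\kappa(X-M).$$

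Adding these two bounds shows that (7) is at most $\kappa M^2$, as required.

**Positive $\eta$.** Define $\beta_v$ as before for $v\notin H$, and set $\beta_v=0$ on $H$. Let $Q$ be the Gram matrix of the $z_v$. Form $Q'$ from $Q$ by replacing each diagonal or non-adjacent entry with the right side of (6).

Each entry changes by at most $3\eta/2$, so $\|Q'-Q\|\le\eta':=2K\eta$. The matrix $Q''=(Q'+\eta'I)/(1+\eta')$ therefore satisfies $0\preceq Q\preceq(1+\eta')Q''$. It obeys (6) with $\beta_v/(1+\eta')$ in place of $\beta_v$, so it is the Gram matrix of vectors that meet the hypotheses with $\eta=0$. The weights depend only on $\Gamma$. Hence $\mu^\top Q\mu\le(1+\eta')\kappa M^2$. ∎

### A.3 Impossibility Result Proof

We may assume that $\theta^0$ has mean zero. Let $D_0$ and $\sigma_0$ be the values of $D$ and $\sigma$ at $\theta^0$. We use local coordinates

$$\theta=\theta^0+D_0^{-1/2}\varphi,\qquad\hat\varphi_v=D_0^{1/2}(\hat\theta_v-\theta^0),$$

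and write $\hat\varphi_V$ for the average of $\hat\varphi_v$ over a set $V$ of voters.

As in the van Trees method [12], we choose a prior with small Fisher information. The coordinates of $\varphi$ are independent, with density proportional to $(1-x^2/\sqrt d)^2$ on $[-d^{1/4},d^{1/4}]$. Each has Fisher information $10/\sqrt d$.

On the support of the prior, $\|\theta-\theta^0\|_\infty=O(d^{-1/4})$. For large $n$ we therefore have $\operatorname{rg}(\theta)\le\log b$ and $I_i(\theta)/I_i(\theta^0)=1+O(d^{-1/4})$. By (3), $\sigma(\theta)/\sigma_0\to1$ uniformly.

Let $\mathbb P_V$ be the joint law of $(\varphi,Y_V)$ when $\varphi$ follows the prior and the voters in $V$ are good. For random vectors, write $U\approx U'$ if $\mathbb E\|U-U'\|^2=o(n)$. Since $\mathbb E\|\theta-\bar\theta\|^2=O(d^{-1/2})$, Lemma 9(a) gives

$$\hat\varphi_v-\varphi\approx D_0^{1/2}\xi_v\approx D_0^{-1/2}S_v\qquad\text{under }\mathbb P_V,\ v\in V.\tag{8}$$

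We use one published inequality, obtained by combining Talagrand's transportation inequality [20] with the Gaussian logarithmic Sobolev inequality [13]. Let $W_2$ be the quadratic Wasserstein distance. If $f$ is a probability density on $\mathbb R^n$ and $\sqrt f$ is Lipschitz with compact support, then for all $m\in\mathbb R^n$ and $k>0$,

$$W_2^2\big(f,\mathcal N(m,I/k)\big)\le k^{-2}\int\|\nabla\log f(x)+k(x-m)\|^2f(x)\,dx.\tag{9}$$

**Lemma 11.** *Let $V\ne\emptyset$ and $A$ be disjoint sets of voters. The law $\mathbb P_{V\cup A}$ can be coupled with a standard Gaussian vector $Z=(Z_0,(Z_v)_{v\in A})$ in $\mathbb R^{n(1+|A|)}$, independent of $Y_V$, so that*

$$\varphi\approx\hat\varphi_V+Z_0/\sqrt{|V|},\qquad\hat\varphi_v\approx\varphi+Z_v\quad(v\in A).\tag{10}$$

*Proof.* Let $q$ be the prior density and $f$ the posterior density given $Y_V$. Then

$$\nabla\log f(\varphi)+|V|(\varphi-\hat\varphi_V)=\nabla\log q(\varphi)+\sum_{v\in V}\big(D_0^{-1/2}S_v-(\hat\varphi_v-\varphi)\big)\approx0,$$

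by (8) and the choice of prior. Apply (9) for each value of $Y_V$. This yields a vector $Z_0$ that is standard Gaussian given $Y_V$ and satisfies the first relation.

The case of a single voter shows that the law of $\hat\varphi_v-\varphi$ is within $o(\sqrt n)$ of $\mathcal N(0,I)$ in $W_2$. By (8), so is the law of $D_0^{-1/2}S_v$.

Now couple a ballot drawn at $\theta$ with a ballot drawn at $\theta^0$, independently across edges, so that each vote differs with probability $O(d^{-1/4})$. The score $S_v^0$ of the second ballot satisfies $D_0^{-1/2}S_v^0\approx D_0^{-1/2}S_v$. Hence the law of $D_0^{-1/2}S_v^0$, which does not depend on $\varphi$, is also within $o(\sqrt n)$ of $\mathcal N(0,I)$.

Given $(Y_V,\varphi,Z_0)$, draw such a pair of ballots independently for each $v\in A$. Couple $D_0^{-1/2}S_v^0$ optimally with a standard Gaussian $Z_v$. The $Z_v$ are independent of each other and of $(Y_V,\varphi,Z_0)$, and (8) gives the second relation. ∎

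Let $\mathsf{Sim}_{V,A}(Y_V,Z)$ denote a draw of $(\varphi,Y_A)$ from its conditional law given $(Y_V,Z)$ in this coupling. Suppose $Y_V$ has its marginal law under $\mathbb P_V$, and we feed in any standard Gaussian vector independent of $Y_V$. Then $(\varphi,Y_V,Y_A)$ has *exactly* the law $\mathbb P_{V\cup A}$, and (10) holds for that vector.

*Proof of Theorem 6.* Choose an integer $t$ with $N_t=N^+$. Split the voters into a core $V_0$ of size $s=g+2t$ and camps $V_+,V_-$ of size $F-t$ each.

**Step 1: the ballots.** Draw $Y_{V_0}$ from its marginal law under $\mathbb P_{V_0}$, and draw an independent standard Gaussian $Z$. Set

$$(\varphi^\pm,Y_{V_\pm})=\mathsf{Sim}_{V_0,V_\pm}(Y_{V_0},\pm Z).$$

This defines all $K$ ballots $Y$. By (10), $\varphi^++\varphi^-\approx2\hat\varphi_{V_0}$. If the camps are nonempty, then also $\hat\varphi_{V_+}+\hat\varphi_{V_-}\approx2\hat\varphi_{V_0}$. If they are empty, which is the case $t=F$, then $Y$ is distributed as $K$ good ballots with weights drawn from the prior.

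**Step 2: the explanations.** Let $\mathcal H$ consist of the sets $H=(V_0\setminus T)\cup V_\pm$ with $T\subset V_0$ and $|T|=t$. Each has size $h$. For each $H$ we construct $\varphi^H$ so that $(\varphi^H,Y_H)$ has law $\mathbb P_H$.

If $t=0$, take $\varphi^H=\varphi^\pm$.

If $t\ge1$, note that $(\varphi^\pm,Y_{H\cup T})$ has law $\mathbb P_{H\cup T}$. Apply Lemma 11 with $(V,A)=(H,T)$, enlarging the probability space. A normalized linear combination of the resulting Gaussians is a standard Gaussian $Z^H\in\mathbb R^n$, independent of $Y_H$, with

$$\hat\varphi_T-\hat\varphi_H\approx\sqrt{1/h+1/t}\;Z^H.$$

Put $\varphi^H=\mathsf{Sim}_{H,\emptyset}(Y_H,-Z^H)$. Then $(\varphi^H,Y_H)$ has law $\mathbb P_H$, and

$$\varphi^H\approx(1+\lambda)\hat\varphi_H-\lambda\hat\varphi_T,\qquad\lambda=\sqrt{t/(h+t)}.\tag{11}$$

**Step 3: their geometry.** Let $\theta^H$ and $\theta^+$ correspond to $\varphi^H$ and $\varphi^+$, and put $\pi^H=\pi(\theta^H)$. Given $\theta^+$, the ballots in $V_0\cup V_+$ are good. Define their vectors $\xi_v$ and $\zeta_v$ at $\theta^+$. By Step 1, (8) and (11), there are deterministic vectors $c^H\in\mathbb R^{V_0\cup V_+}$ with

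$$\mathbb E\Big\|\theta^H-\theta^+-\sum_vc_v^H\xi_v\Big\|^2=o(n/d).$$

By Lemma 9(b) and (c), applied conditionally on $\theta^+$, we have $(\pi^H-\pi(\theta^+))/\sigma_0=\sum_vc^H_v\zeta_v+o_P(1)$, and the $\zeta_v$ are asymptotically orthonormal. Thus $\|\pi^H-\pi^{H'}\|/\sigma_0\to\|c^H-c^{H'}\|$ in probability.

Write $\mathbf u_V=\mathbf 1_V/|V|$. We claim that the $c^H$ have average $\mathbf u_{V_0}$ and that $\|c^H-\mathbf u_{V_0}\|^2=1/N_t$. For $t=0$, the two vectors are $0$ and $2\mathbf u_{V_0}$, and the claim is immediate.

Let $t\ge1$. For $H\subset V_0\cup V_+$, (11) gives $c^H=(1+\lambda)\mathbf u_H-\lambda\mathbf u_T$. For a general $H=(V_0\setminus T)\cup V_\pm$, Step 1 then gives

$$c^H-\mathbf u_{V_0}=\pm\frac{(1+\lambda)(F-t)}{h}(\mathbf u_{V_+}-\mathbf u_{V_0})+\frac{(1+\lambda)(s-t)}h(\mathbf u_{V_0\setminus T}-\mathbf u_{V_0})-\lambda(\mathbf u_T-\mathbf u_{V_0}),$$

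where the first term is absent if $t=F$. The last two terms average to zero over $T$ and are orthogonal to the first. So the average of the $c^H$ is $\mathbf u_{V_0}$, and the norm does not depend on the sign.

For the plus sign, $t/h=\lambda^2/(1-\lambda^2)$ gives $\|c^H\|^2=(1+\lambda)^2/h+\lambda^2/t=2(1+\lambda)/h$. Hence

$$\|c^H-\mathbf u_{V_0}\|^2=\frac{2(1+\lambda)}h-\frac2s\Big(\frac{(1+\lambda)(s-t)}h-\lambda\Big)+\frac1s=\frac1s\cdot\frac{1+\lambda}{1-\lambda}=\frac1{N_t}.$$

This proves the claim. The variance of a finite set of points is determined by their pairwise distances, so

$$\min_{y\in\mathbb R^n}\ \frac1{|\mathcal H|}\sum_{H\in\mathcal H}\|y-\pi^H\|^2=(1+o_P(1))\,\frac{\sigma_0^2}{N_t}.\tag{12}$$

**Step 4: the adversary.** Run the algorithm on $Y$. By (12), with probability $1-o(1)$, some $H\in\mathcal H$ has $\|\hat\pi-\pi^H\|^2\ge(1-\delta)\sigma(\theta^H)^2/N_t$. Since $|\mathcal H|<2^K$, for large $n$ one fixed $H$ has this property with probability at least $2^{-K}$.

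Let the Byzantine voters be $[K]\setminus H$. They know the true parameter and the good ballots. They draw their own ballots from the conditional law of $Y_{[K]\setminus H}$ given $(\varphi^H,Y_H)$, evaluated at these values. When the true parameter follows the prior, this reproduces the joint law of $(\varphi^H,Y)$ exactly. The algorithm therefore fails with probability at least $2^{-K}$ on average over the prior, and hence at some $\theta$ in its support. ∎

### A.4 Remaining Proofs

*Proof of Lemma 7.* Let

$$y_t=\frac{\sqrt{h+t}-\sqrt t}{\sqrt{h+t}+\sqrt t}=\exp\big(-2\operatorname{arsinh}\sqrt{t/h}\big),$$

so that $t=h(1-y_t)^2/(4y_t)$. Lemma 10 with $c=0$ and $1+2\beta=1/y_t$ gives $N\le N_t$ for all $t\in[0,F]$. If $F\le K/4$, then $N_F=N$.

If $F>K/4$, then

$$N_t=gy_t+\frac h2(1-y_t)^2=N+\frac h2\Big(y_t-\frac Fh\Big)^2.$$

The square vanishes at $t^*=g^2/(4F)\le F$, which is an integer exactly when $4F$ divides $K^2$. As a function of $\sqrt t$, the quantity $y_t$ is $(2/\sqrt h)$-Lipschitz. Hence $N_t-N\le2(\sqrt t-\sqrt{t^*})^2$.

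Some integer $t\in[0,F]$ has $|\sqrt t-\sqrt{t^*}|\le1/2$, which gives $N^+-N\le1/2$. The choice $t=0$ gives $N^+-N\le g^2/(2F)$. The geometric mean of these two bounds is $g/(2\sqrt F)$, which is at most $N/\sqrt F$ because $N\ge g/2$. ∎

*Proof of Corollary 8.* Let $\hat\varphi_v$ be the vector reported by voter $v$, and put $z_v=(\hat\varphi_v-\varphi)/\sqrt n$. The Gram matrix of the good $z_v$ is the identity up to $O_P(n^{-1/2})$. Run Steps 2 to 5 of MWR on the reports, with $\hat\sigma^2=n$ and threshold $n^{-1/4}$. Lemma 4 gives the upper bound.

For the lower bound, use the prior of Appendix A.3 with $d=n$. The score of a good report is exactly $\hat\varphi_v-\varphi$, which is standard Gaussian. So Lemma 11 follows from (9), with $Z_v=\hat\varphi_v-\varphi$. Steps 1 to 4 then apply with $\varphi^H$ in place of $\pi^H$, with $\sigma_0^2=n$, and with $\zeta_v=(\hat\varphi_v-\varphi^+)/\sqrt n$. ∎
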